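# HERMITE INTERPOLATION IN THE PLANE AND AT TWO POINTS: HOW MANY PARAMETERS?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An interpolation algorithm for minimizing $f:R^n\to R$ fits a function $T$ to the derivatives of $f$ of orders $0,\dots,s-1$ at $k\ge2$ points. This imposes $kq$ conditions, where $q=\binom{n+s-1}{n}$. For $s=1$ and $n\ge2$, the Mairhuber–Curtis theorem says that no fixed real family with $kq$ parameters can satisfy them uniquely at all choices of distinct points.

We show that such families can exist when derivatives are interpolated. In the plane, for every $k\ge2$, they exist if and only if $s\equiv0$ or $3\pmod4$. For two points in $R^n$ and $s\ge2n^3d$, where $d$ is the Hurwitz–Radon dimension associated with $n$, they exist if and only if $d$ divides $q$.

We also show that, for each $n$ and all sufficiently large $s$, the least dimension of a linear family for two points equals a topological lower bound. On any ball it is attained by polynomials whose coefficients stay bounded, for smooth $f$, as the points coalesce.

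**KEY WORDS**

Hermite interpolation, Haar spaces, Nonpolynomial interpolation, Unconstrained minimization.

## 1. Introduction

An interpolation algorithm chooses, from a fixed family, a function $T$ whose derivatives of orders less than $s$ agree with those of $f$ at the last $k$ iterates. A stationary point of $T$ is the next iterate.

Barzilai [2] studies these algorithms in $n$ variables under the assumption that the interpolation equations can be solved. The points are produced by the iteration, so we would like a family which works wherever they fall. How many parameters must it have? Can it have just one for each equation, as polynomials do when $n=1$?

The obvious candidates fail. Quadratics cannot match arbitrary values and gradients at two points (see Davidon [7]). The separable functions proposed in [2] cannot match arbitrary gradients at two points which share a coordinate.

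For function values alone and $n\ge2$, one parameter per equation is never enough. Two points can be interchanged without colliding, and this reverses the sign of the interpolation determinant (Mairhuber [11], Curtis [6]).

With derivatives, the same argument applies only if the number $q$ of conditions at each point is odd. We prove that in the plane there is no other obstruction. For example, arbitrary values, gradients and Hessians at any $k$ distinct points are matched by exactly one function

$$T(z)=\operatorname{Re}\big(p(z)e^{i|z|^2}\big),$$

where $p$ is a complex polynomial of degree less than $3k$.

In higher dimensions there are further topological obstructions. We prove that for two points, and for $s$ sufficiently large in terms of $n$, they determine the least dimension of a linear family exactly.

Topology by itself does not produce a family. It supplies matrices of full rank, whereas the entries of an interpolation matrix must be derivatives of scalar functions. In the plane we meet this requirement by factoring a differential operator. For two points we rescale the monomials so that the equality of mixed derivatives contributes only a small perturbation.

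Each lemma and theorem below is stated at the end of its proof.

## 2. The Interpolation Problem

Fix $n\ge2$, $k\ge2$ and $s\ge1$. Let $JT(x)\in R^q$ be the list of partial derivatives of $T$ at $x$ of orders less than $s$. The interpolation equations are

$$JT(x_j)=y_j,\qquad j=1,\dots,k. \tag{1}$$

A *family* with $r$ parameters is a real function $T(x;\theta)$ on $R^n\times R^r$ for which $JT$, taken in $x$, exists and is continuous in $(x,\theta)$. It is *universal* if (1) has a solution $\theta$ for all distinct $x_j$ and all $y_j\in R^q$. It is *exact* if, in addition, $r=kq$ and the solution is always unique.

A family which is linear in $\theta$ is identified with a vector space of functions. A universal linear family of dimension $kq$ is exact. The domain $R^n$ may be replaced by an open ball, since a diffeomorphism preserves these properties.

Let $\lambda$ be the canonical line bundle over $RP^{n-1}$. Let $X$ be the space of ordered $k$-tuples of distinct points of $R^n$. Let $\xi$ be the vector bundle $(X\times R^k)/S_k$ over $X/S_k$, where $S_k$ permutes both points and coordinates. Put

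$$d=2^{\phi},\qquad \phi=\#\{\,j:\ 0<j<n,\ \ j\equiv0,1,2\text{ or }4\ (\mathrm{mod}\ 8)\,\}.$$

Thus $d=2,4,4,8,8,8,8,16$ for $n=2,\dots,9$. We use four known results.

**(A)** There is a real $d\times d$ matrix $H(v)$, linear in $v\in R^n$, with $H(v)^TH(v)=\|v\|^2I$. In particular, the direct sum $d\lambda$ is trivial (Hurwitz and Radon; see [13]).

**(B)** If the sphere bundle of $q\lambda$ is stably fibre homotopy trivial, then $d$ divides $q$ (Adams [1]).

**(C)** For $n=2$, the bundle $2\xi$ is trivial and the Stiefel–Whitney class $w_{k-\alpha(k)}(\xi)$ is nonzero. Here $\alpha(k)$ is the number of ones in the binary expansion of $k$ (Cohen and Handel [5]).

**(D)** If $k=p$ is an odd prime, the natural map $H^j(Z_p;F_p)\to H^j(X/Z_p;F_p)$ is injective for $j\le(n-1)(p-1)$ (F. Cohen; see [3, Theorem 6.1]).

Define $g=g(n,q)$ to be the least rank of a real vector bundle $K$ over $RP^{n-1}$ such that $K\oplus q\lambda$ is stably trivial. This is the geometric dimension of $-q\lambda$. By (A), it depends only on $n$ and on $q$ modulo $d$. By (A) and (B), it vanishes exactly when $d$ divides $q$. It is at most $n-1$, since a bundle of larger rank has a trivial line as a summand.

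For $n=2,4,8$ we have $d=n$, and $g$ is the least nonnegative residue $b$ of $-q$ modulo $n$. Indeed, $K=b\lambda$ is admissible, and every admissible $K$ has $w_b(K)=w_b(b\lambda)\ne0$.

Consider a universal linear family of dimension $r$. Evaluation of (1) maps the trivial bundle of rank $r$ onto $q\xi$. Its kernel $K$ has rank $r-kq$, and $K\oplus q\xi$ is trivial.

Place two of the points at $\pm v$, with $\|v\|=1$, and fix the others off the unit sphere. This maps $RP^{n-1}$ into $X/S_k$, and $\xi$ pulls back to the sum of $\lambda$ and a trivial bundle. Hence $K$ has rank at least $g$. If $n=2$ and $q$ is odd, (C) also gives $w(K)=w(\xi)^{-q}=w(\xi)$. We obtain

**Lemma 1.** *A universal linear family has dimension at least $kq+g(n,q)$. If $n=2$ and $q$ is odd, its dimension is at least $kq+k-\alpha(k)$.* □

Now consider an exact family, not necessarily linear. The map

$$(x_1,\dots,x_k,\theta)\mapsto\big(x_1,\dots,x_k,\,JT(x_1;\theta),\dots,JT(x_k;\theta)\big)$$

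is a continuous bijection of $X\times R^{kq}$. By invariance of domain it is a homeomorphism. It descends to a fibre-preserving homeomorphism from $(X/S_k)\times R^{kq}$ onto $q\xi$. After a translation in each fibre, it preserves the zero section. The sphere bundle of $q\xi$ is therefore fibre homotopy trivial. Pulling back to $RP^{n-1}$ and using (B), we find that $d$ divides $q$.

Suppose also that $n\ge3$, and let $p\le k$ be an odd prime. Let $p$ of the points vary in an open ball, modulo cyclic permutation, and fix the others outside it. Then $\xi$ pulls back to the sum of a trivial bundle and complex line bundles with mod $p$ Chern classes $u,2u,\dots,\frac{p-1}2u$. Here $u$ comes from a generator of $H^2(Z_p;F_p)$.

The first Steenrod power of the Thom class $U$ of the pullback of $q\xi$ is consequently

$$\mathcal P^1U=q\sum_{j=1}^{(p-1)/2}(ju)^{p-1}\,U=q\,\frac{p-1}{2}\,u^{p-1}U.$$

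This class vanishes, since the bundle is topologically a product. By (D), $u^{p-1}\ne0$. Thus $p$ divides $q$, and we have

**Lemma 2.** *If an exact family exists, then $d$ divides $q$. If in addition $n\ge3$, every prime $p\le k$ divides $q$.* □

## 3. Interpolation in the Plane

Let $n=2$, so that $q=q_s=s(s+1)/2$. Use a complex coordinate $z$, and write $\partial=\partial/\partial z$, $\bar\partial=\partial/\partial\bar z$ and $E=e^{i|z|^2}$. Define

$$L=E\,\bar\partial\,E^{-1}=\bar\partial-iz,\qquad \bar L=E^{-1}\partial\,E=\partial+i\bar z.$$

Direct multiplication gives

$$L\bar L=D+i,\qquad \bar LL=D-i,\qquad D=\partial\bar\partial+i(\bar z\bar\partial-z\partial)+|z|^2. \tag{2}$$

The operator $D$ commutes with complex conjugation. Put

$$P=\bar L(D-i),\qquad Q=LP=L\bar L\bar LL=D^2+1.$$

Thus $P$ has order three, and $Q$ is a real operator of order four.

We work with functions of the form $h(z,\bar z)$, where $h$ is entire in two variables. This class is closed under conjugation and under multiplication by $E^{\pm1}$. Both $\partial$ and $\bar\partial$ map it onto itself, by integration of power series. Hence so do $L$, $\bar L$ and $Q$. Taking real parts, we can choose a linear right inverse $S$ of $Q$ on the real functions of the class.

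For complex polynomials $p$ and $G$ in $z$, set

$$u=\overline{pE}+E^{-1}\int_0^zG(\zeta)e^{2i\zeta\bar z}\,d\zeta. \tag{3}$$

Then $\bar Lu=GE$, and so $L\bar Lu=0$. By (2), $Du=-iu$ and $D\bar u=i\bar u$. It follows that $(D-i)\operatorname{Re}u=-iu$, whence

$$P\operatorname{Re}u=-iGE,\qquad Q\operatorname{Re}u=0. \tag{4}$$

We define spaces $V_s$ by induction in steps of four. Put $V_{-1}=V_0=\{0\}$, and note that $q_{-1}=q_0=0$. For $s=1,2$ put

$$V_s=\{\operatorname{Re}p:\ \deg p<ks\}.$$

These two spaces are universal, by Hermite interpolation in one complex variable. Their dimensions are $2ks-1=kq_s+k-1$.

For $s\ge3$, let $V_s$ consist of the functions

$$T=\operatorname{Re}u+Sw,\qquad \deg p<ks,\quad \deg G<k(s-3),\quad w\in V_{s-4}, \tag{5}$$

with $u$ given by (3). When $s=3$ we take $G=0$.

The number of real parameters added at this step is $k(4s-6)=k(q_s-q_{s-4})$. The excess of parameters over equations is therefore the same for $s$ as for $s-4$. It is $0$ for $s\equiv0,3$ and $k-1$ for $s\equiv1,2\pmod4$.

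Suppose that $T$ in (5) solves (1) with zero data. By (4), $w=QT$. Thus $w$ solves the problem for $s-4$ with zero data. We claim that $w=0$ implies $p=G=0$.

If $w=0$, then $PT=-iGE$. Hence $G$ has a zero of multiplicity at least $s-3$ at each of the $k$ points, and so $G=0$. We are left with $T=\operatorname{Re}(pE)$. Let $z_0$ be one of the points.

If $p(z_0)\ne0$, then near $z_0$ we can write

$$T=|p|\cos\psi,\qquad \psi=\arg p+|z|^2.$$

We have $T=O(|z-z_0|^3)$ because $s\ge3$. The zeros of the cosine are simple, so $\psi-\psi(z_0)=O(|z-z_0|^3)$. This is impossible, since $\arg p$ is harmonic and therefore $\Delta\psi=4$.

If $p$ has a zero of exact multiplicity $j$ at $z_0$, with $1\le j<s$, then

$$T=\operatorname{Re}\big(c(z-z_0)^j\big)+O(|z-z_0|^{j+1}),\qquad c\ne0.$$

This contradicts $JT(z_0)=0$. Hence $p$ has at least $ks$ zeros, counted with multiplicity, and $p=0$ as claimed.

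The map $(p,G,w)\mapsto w$ thus embeds the null space of the problem for $s$ in the null space of the problem for $s-4$. By induction, the dimension of the latter equals the excess. The equations for $s$ therefore have full row rank, and $V_s$ is universal.

Finally, $q_s$ is odd for $s\equiv1,2\pmod4$. Together with Lemmas 1 and 2, this proves

**Theorem 1.** *Let $n=2$ and $k\ge2$. An exact family, linear or not, exists if and only if $s\equiv0$ or $3\pmod4$. In that case (5) is an exact linear family of real analytic functions.*

*For $s\equiv1$ or $2\pmod4$, the least dimension of a universal linear family lies between $kq+k-\alpha(k)$ and $kq+k-1$. These bounds coincide when $k$ is a power of $2$.* □

## 4. Interpolation at Two Points

Let $k=2$ and $n\ge2$. Write $\Pi_j$ for the real polynomials of degree at most $j$, normed by the Euclidean norm of their coefficients.

Call a space of polynomials *stable* on a ball if it is universal there and there is a constant $C$ with the following property. For any two distinct points of the ball, and any $f$ of class $C^{2s-1}$ near the segment $I$ joining them, the interpolant $T$ of least norm satisfies

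$$\|T\|\le C\max_{|\alpha|\le2s-1}\ \max_{x\in I}|\partial^\alpha f(x)|. \tag{6}$$

We first reduce the construction of stable spaces to a condition at the origin.

Write the two points as $x$ and $x+hOe_1$, where $O$ is orthogonal and $h>0$. Use coordinates $(t,w)\in R\times R^{n-1}$. For $|\beta|<s$ put

$$\varphi_\beta(t)=\frac1{\beta!}\,\partial_w^\beta\,T\big(x+O(t,w)\big)\Big|_{w=0}.$$

Prescribing the data (1) is equivalent to prescribing the divided differences of each $\varphi_\beta$ on the initial segments of the list $0,\dots,0,h,\dots,h$, in which each node occurs $s-|\beta|$ times.

These are $2q$ linear functionals. By the Hermite–Genocchi formula, they are integrals along $I$ of derivatives of order at most $2s-1$. They depend continuously on $(x,O,h)$, also at $h=0$.

At $x=0$, $h=0$, the functionals are the coefficients of $t^aw^\beta$ in $T(O(t,w))$ with $a+2|\beta|<2s$. They include all coefficients of degree less than $s$. In degree $2s-1-j$, where $0\le j<s$, they are the coefficients with $|\beta|\le j$.

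Let $T_j$ denote the homogeneous part of $T$ of degree $2s-1-j$. If $\Pi_{s-1}\subset V\subset\Pi_{2s-1}$, the functionals at $x=0$, $h=0$ are independent on $V$ for every $O$ provided that the following holds.

> $(*)$ In every orthonormal coordinate system $(t,w)$, the Taylor polynomials of order $j$ of $T_j(1,w)$ at $w=0$, for $j=0,\dots,s-1$, can be prescribed simultaneously and arbitrarily with $T\in V$.

The orthogonal group is compact. Under $(*)$, the functionals therefore remain independent for small $\|x\|$ and $h$, and their matrix has a uniformly bounded right inverse. This gives (6) on a small ball. A translation and a dilation carry that ball onto any other, so we have

**Lemma 3.** *If $\Pi_{s-1}\subset V\subset\Pi_{2s-1}$ and $V$ satisfies $(*)$, then every ball admits a stable subspace of $\Pi_{2s-1}$ of the same dimension as $V$.* □

Next let $W\subset\Pi_s$ be a space of polynomials without constant term such that

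$$\partial_vW=\Pi_{s-1}\qquad\text{for every }v\ne0, \tag{7}$$

where $\partial_v$ is the directional derivative. Write $G\in W$ as $\sum_{j=0}^{s-1}G_j$, with $G_j$ homogeneous of degree $j+1$. Put

$$\Psi G=\sum_{j=0}^{s-1}\|x\|^{2(s-1-j)}G_j,\qquad V=\Pi_{s-1}+\Psi W.$$

For $T=\Psi G$ we have $T_j(1,w)=(1+\|w\|^2)^{s-1-j}G_j(1,w)$. Multiplication by the first factor is invertible on Taylor polynomials of order $j$.

The Taylor polynomial of order $j$ of $G_j(1,w)$ lists the coefficients of those monomials of $G_j$ which contain $t$. Prescribing it is equivalent to prescribing $\partial_tG_j$. By (7), this can be done for all $j$ at once. Hence

**Lemma 4.** *If $W$ satisfies (7), then $V=\Pi_{s-1}+\Psi W$ satisfies $(*)$ and has dimension $q+\dim W$.* □

It remains to find $W$ of dimension $q+g$. Call a matrix $M(v)$, linear in $v$, *nonsingular* if it is injective for every $v\ne0$. We shall assemble $W$ from copies of $H(v)$ and, when $g>0$, one further nonsingular matrix.

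Suppose $g>0$. By the definition of $g$ and the triviality of $d\lambda$, there is an $a'\equiv q\pmod d$ such that $a'\lambda$ embeds in the trivial bundle of rank $a'+g$. Equivalently, there is an injective $(a'+g)\times a'$ matrix $M_0(v)$ which is continuous and odd on the unit sphere. By uniform approximation, followed by taking the odd part, we may assume that its entries are odd polynomials.

The equations $M_0(v)y=0$ are then linear combinations of terms $v_\mu v^\alpha y_l$ with $|\alpha|$ even. We make them linear in $v$ as follows. Given an index $\nu$ and a linear form $\zeta$ in the present unknowns, introduce a new unknown $Y\in R^d$ and the $d$ equations

$$H(v)Y=v_\nu\zeta\,e_1.$$

On the unit sphere they force $Y=v_\nu\zeta H(v)^Te_1$. The vectors $H(e_\mu)^Te_1$ are orthonormal, so each product $v_\mu v_\nu\zeta$ equals a fixed linear form in $Y$.

After finitely many such steps, every $v^\alpha y_l$ that we need is a fixed linear form in the unknowns. Substitute these forms in $M_0(v)y=0$. The whole system is now linear in $v$. For $\|v\|=1$ it forces $y=0$, and then all the new unknowns vanish. Each step adds $d$ equations and $d$ unknowns, which gives

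**Lemma 5.** *If $g>0$, there is a nonsingular $(a+g)\times a$ matrix $M(v)$ with $a\equiv q\pmod d$. It can be chosen to depend only on $n$ and on $q$ modulo $d$.* □

When $g=0$ we set $a=0$ and do not use $M$. Assume that

$$s\ge2n^2(nd+a). \tag{8}$$

Let $\Gamma$ be the set of the $q$ multi-indices $\gamma$ with $|\gamma|<s$. We divide $\Gamma$ into blocks, on which $H$ and $M$ will act.

For $\gamma\in\Gamma$ put $\tau=s-1-|\gamma|$. Determine $\mu\in\{1,\dots,n\}$ and $\epsilon\in\{0,1\}$ by

$$\tau\equiv\mu-1+n\epsilon\pmod{2n}, \tag{9}$$

and give $\gamma$ the *label* $c(\gamma)=\gamma+\tau e_\mu+\epsilon e_1$. The added vector depends only on $|\gamma|$, so

$$c(\gamma')-c(\gamma)=\gamma'-\gamma\qquad\text{if }|\gamma'|=|\gamma|. \tag{10}$$

Every label has the form $\delta+\epsilon e_1$, where $\delta$ is a multi-index with $|\delta|=s-1$. Conversely, given $\delta$ and $\epsilon$, choose $\mu$ with $\delta_\mu\ge(s-1)/n$. Each $\tau\in\{0,\dots,\delta_\mu\}$ which satisfies (9) gives an index $\delta-\tau e_\mu$ with label $\delta+\epsilon e_1$. Since $\delta_\mu+1\ge s/n$, it follows from (8) that every such label is carried by at least $nd+a$ indices.

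Arrange the labels in a tree with root $se_1$. If $|c|=s-1$, the parent of $c$ is $c+e_1$. If $|c|=s$ and $c\ne se_1$, its parent is $c-e_\nu$, where $\nu>1$ is the least index with $c_\nu>0$. The first coordinate increases at every other step, so each path reaches the root. A label has at most $n-1$ children.

Process the labels other than the root, taking children before parents. Divide the unused indices carrying the current label into blocks of size $d$. If the last block is incomplete, fill it with indices carrying the parent label. A label loses at most $(n-1)(d-1)$ indices to its children, so enough are always available.

At least $a$ indices remain at the root, and their number is congruent to $q$, hence to $a$, modulo $d$. Divide them into one block of size $a$ (if $a>0$) and blocks of size $d$.

Each block $A$ carries either one label or two labels differing by a coordinate vector. Let $\omega^A$ be that label, or the midpoint of the two. For $\gamma\in A$, the vector $\omega^A-c(\gamma)$ is zero or $\pm\frac12$ times a coordinate vector. This proves

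**Lemma 6.** *Under (8), $\Gamma$ can be divided into blocks of size $d$ and, if $a>0$, one distinguished block of size $a$, with vectors $\omega^A\in R^n$ such that*

$$\big(\omega^A_\mu-c_\mu(\gamma)\big)-\big(\omega^A_\nu-c_\nu(\gamma)\big)\le\tfrac12\qquad\text{for all }\gamma\in A\text{ and all }\mu,\nu. \tag{11}$$

□

Put $M_A=M$ for the distinguished block and $M_A=H$ for the others. By compactness there is a $\sigma>0$ such that $\|M_A(v)y\|\ge\sigma\|v\|\|y\|$ for all $A$, $v$ and $y$.

Let $N>1$, and put $\kappa_\gamma=N^{\|c(\gamma)\|^2/2}$, where the norm is Euclidean. For $F=\sum F_\delta x^\delta\in\Pi_s$ define

$$\Lambda_AF=\sum_{\mu=1}^nN^{\omega^A_\mu}\,M_A(e_\mu)\,\big(\kappa_\gamma F_{\gamma+e_\mu}\big)_{\gamma\in A}. \tag{12}$$

Together the maps $\Lambda_A$ have $q+g$ scalar components. We show that, for large $N$, they cannot all vanish on a product $F=(v\cdot x)u(x)$ with $v\ne0$ and $0\ne u\in\Pi_{s-1}$.

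For such a product,

$$F_{\gamma+e_\mu}=v_\mu u_\gamma+\sum_{\nu\ne\mu,\ \gamma_\nu>0}v_\nu u_{\gamma'},\qquad \gamma'=\gamma+e_\mu-e_\nu.$$

Put $y_\gamma=\kappa_\gamma u_\gamma$ and $y_A=(y_\gamma)_{\gamma\in A}$. Define $v^A\ne0$ by $v^A_\mu=N^{\omega^A_\mu}v_\mu$. Then (12) becomes

$$\Lambda_AF=M_A(v^A)y_A+\sum_{\mu=1}^nM_A(e_\mu)\Big(\sum_{\nu\ne\mu,\ \gamma_\nu>0}N^{\omega^A_\mu-\omega^A_\nu}\,\frac{\kappa_\gamma}{\kappa_{\gamma'}}\,v^A_\nu\,y_{\gamma'}\Big)_{\gamma\in A}. \tag{13}$$

By (10), $\kappa_{\gamma'}/\kappa_\gamma=N^{c_\mu(\gamma)-c_\nu(\gamma)+1}$. Hence (11) gives

$$N^{\omega^A_\mu-\omega^A_\nu}\,\frac{\kappa_\gamma}{\kappa_{\gamma'}}\le N^{-1/2}.$$

Choose a block $A$ for which $\|y_A\|$ is largest. Then $|y_{\gamma'}|\le\|y_A\|$ for every $\gamma'$, and (13) yields

$$\|\Lambda_AF\|\ge\big(\sigma-CN^{-1/2}\big)\|v^A\|\,\|y_A\|,$$

where $C$ depends only on $n$, $H$ and $M$. Fix $N>\max\{1,(C/\sigma)^2\}$. The right side is then positive for all nonzero $v$ and $u$.

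Give the polynomials the inner product $\langle G,F\rangle=\sum\delta!\,G_\delta F_\delta$. It satisfies

$$\langle\partial_vG,u\rangle=\langle G,(v\cdot x)u\rangle.$$

Represent the $q+g$ components of (12) by elements of $\Pi_s$, and let $W$ be their span. These polynomials have no constant term, since (12) does not involve $F_0$. We have just shown that no nonzero $u\in\Pi_{s-1}$ is orthogonal to $\partial_vW$. Therefore

**Lemma 7.** *Under (8), there is a space $W$ of dimension at most $q+g$ which satisfies (7).* □

For $n=2$ we can satisfy $(*)$ for every $s$. On the unit circle, $T_j$ is an arbitrary real trigonometric polynomial $\chi_j(\vartheta)$ whose frequencies are at most $2s-1-j$ and have the parity of $j+1$. Condition $(*)$ asks that the derivatives of $\chi_j$ of orders $0,\dots,j$ can be prescribed at any angle $\vartheta_0$, for all $j$ at once.

For odd $j$, allow the frequencies $2,4,\dots,j+1$. These span the solutions of a linear differential equation of order $j+1$, so the data are matched uniquely. For even $j$, the frequencies $1,3,\dots,j+1$ match the data in the same way, with one parameter to spare.

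We remove the spare parameters by taking the even indices in pairs $(j-2,j)=(0,2),(4,6),\dots$. Let $\chi_j$ be as just described. Let $\chi_{j-2}$ be the derivative of the term of frequency $j+1$ in $\chi_j$, plus an arbitrary function with the positive odd frequencies less than $j-2$. The pair has $2j$ parameters and $2j$ conditions.

With zero data, $\chi_j=b\sin^{j+1}(\vartheta-\vartheta_0)$ for some $b$. The term which it contributes to $\chi_{j-2}$ is a nonzero multiple of $b\cos((j+1)(\vartheta-\vartheta_0))$. Apply to $\chi_{j-2}$ the operator

$$\prod_{l\text{ odd},\ 0<l<j-2}\Big(\frac{d^2}{d\vartheta^2}+l^2\Big),$$

which has order $j-2$, and evaluate at $\vartheta_0$. This gives $b=0$. Then $\chi_{j-2}$ is annihilated by the operator and has zero initial data, so it vanishes too. Thus the data of the pair are matched uniquely.

One even index is left unpaired exactly when $s\equiv1,2\pmod4$, that is, when $q$ is odd. After adding $\Pi_{s-1}$, we have a space of dimension $2q+g(2,q)$ which satisfies $(*)$.

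For $n\ge3$, let $s_0(n)$ be the largest value of the right side of (8) over the residues of $q$ modulo $d$. Let $s_0(2)=1$. Lemmas 3, 4 and 7 and the last construction give the upper bounds in the following theorem. Lemmas 1 and 2 give the lower bounds.

**Theorem 2.** *Let $k=2$ and $n\ge2$.*

*(a) For $s\ge s_0(n)$, the least dimension of a universal linear family is $2q+g(n,q)$. For $n=2,4,8$ this number equals $q+n\lceil q/n\rceil$.*

*(b) For $s\ge2n^3d$, an exact family, linear or not, exists if and only if $d$ divides $q$.*

*On any given ball, the families whose existence is asserted can be taken to be stable subspaces of $\Pi_{2s-1}$.* □

**Remark.** If $s$ is a multiple of $n!\,d$, then $d$ divides $q$. Hence every dimension admits exact two-point families for infinitely many $s$. For $n=3$ and $s\ge216$, they exist precisely when $s$ is even or $s\equiv7\pmod8$. For $n=2$ and $s=3$, the space constructed above is

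$$\Pi_2+\Big\{\operatorname{Re}\big(b_1z^3(1+3i|z|^2)+b_2z|z|^2+b_3z^2|z|^2\big):\ b_1,b_2,b_3\text{ complex}\Big\}.$$

It has twelve real parameters and is stable on a disc about the origin.

## 5. Application to Minimization

Let $s\ge3$, and let $V$ be stable on an open ball containing $x^*$. Suppose that $f$ is of class $C^{2s-1}$ near $x^*$, that $\nabla f(x^*)=0$, and that $B=\nabla^2f(x^*)$ is nonsingular.

Take distinct points $x_{i-1},x_i$ in the closed ball $\Omega$ of small radius $\rho$ about $x^*$. Let $T\in V$ be the interpolant of least norm. By (6), its derivatives are bounded on $\Omega$ independently of the two points. Since $JT(x_i)=Jf(x_i)$, Taylor's formula gives

$$\|\nabla^2T(x)-B\|\le C\rho\quad(x\in\Omega),\qquad \|\nabla T(x^*)\|\le C\|x_i-x^*\|^{s-1},$$

with $C$ independent of the points and of small $\rho$.

For small $\rho$, the map $x\mapsto x-B^{-1}\nabla T(x)$ is therefore a contraction of $\Omega$ into itself with constant $\frac12$. Its fixed point $x_{i+1}$ is the only stationary point of $T$ in $\Omega$, and

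$$\|x_{i+1}-x^*\|\le2C\|B^{-1}\|\,\|x_i-x^*\|^{s-1}\le\tfrac12\|x_i-x^*\|.$$

In particular, $x_{i+1}\ne x_i$ unless $x_i=x^*$. We obtain

**Corollary.** *Let $s\ge3$, and let $x^*$ be a nondegenerate stationary point of $f\in C^{2s-1}$. Use the two-point iteration above with a space from Theorem 2 which is stable on a ball about $x^*$. From any two distinct points sufficiently near $x^*$, the iteration is well defined. It either reaches $x^*$ or converges to it with Q-order at least $s-1$.* □

**Remark.** The corollary needs no assumption about solvability or about the relative position of the iterates. We do not claim the two-point rate $s$ stated in [2]. If $\ell$ is an affine function with unit gradient which vanishes at both points, then $f$ and $f+\ell^s$ have the same data, while their gradients at $x^*$ can differ by $s\|x_i-x^*\|^{s-1}$.

## Summary and Conclusion

Hermite interpolation at arbitrary points can be possible in several real variables with one parameter per equation. Theorem 1 and Lemma 2 settle when this holds for every number of points: exactly when $n=1$, or when $n=2$ and $s\equiv0,3\pmod4$. For two points and large $s$, Theorem 2 gives the least dimension of a linear family in any number of variables.

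Work on multivariate Hermite interpolation has mostly concerned prescribed polynomial spaces at generic or specially placed points (see Lorentz [10]). Shekhtman [14,15] asked for the smallest space which works at all points. He gave general upper bounds and solved several two-point problems with first derivatives.

The case $s=k=2$ corresponds to the totally skew embeddings of Ghomi and Tabachnikov [8]. They related it to the generalized vector field problem, and their bound excludes exact linear families for $n\ne1,3,7$. Norfolk [12] obtained, in our terms, universal families of dimension $3n+1$ for this case, which is optimal when $n$ is a power of $2$. To our knowledge, no exact real family for (1) had been found for any $n\ge2$, $k\ge2$.

The necessary conditions of Section 2 adapt the methods of Cohen and Handel [5] and of [8]; compare also the computation of the order of $\xi$ in [4]. Our contribution is the constructions which meet these conditions.

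Several devices in those constructions have precedents. Lemma 3 extends Norfolk's local condition from $s=2$ to all $s$. Lemma 5 is a form of Lam's passage from skew-linear to bilinear maps [9]. The operators $L$ and $\bar L$ are analogues of the ladder operators for a constant magnetic field, and $\Psi$ is a weighted Kelvin inversion. Weights with convex exponents, as in (12), are familiar from Viro's patchworking.

We have not determined the least dimension for small $s$ when $n\ge3$, and the thresholds in Theorem 2 are not claimed to be sharp. For $n\ge3$ and $k\ge3$ we have only necessary conditions. In the plane, a gap of $\alpha(k)-1$ remains when $q$ is odd. Finally, the constant in (6) may be very large, and we make no claim about the numerical conditioning of these families.
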